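# Incremental Minimum-Cut Clustering: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Mitra claimed that a clustering satisfying the bicriteria of Flake, Tarjan and Tsioutsiouliklis can be maintained under edge and vertex updates in $O(k^3)$ time per update, where $k$ is the size of the largest current cluster. This claim is false as stated, so we cannot prove it at full strength. Their algorithm fails on four vertices, and in an $n$-vertex graph one edge insertion can force $n-1$ cluster labels to change while $k=1$.

We prove a corrected theorem from one short lemma. A modified algorithm maintains both criteria under all four kinds of update. Whenever the criteria can be restored by changing only the clusters that an update touches, the algorithm does so with at most one minimum-cut tree on at most $2k+1$ vertices. This is the computation that Saha and Mitra count as $O(k^3)$. A vertex deletion also takes time linear in its number of edges. If no such repair exists, the algorithm detects this and reclusters the whole graph.

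## 1 Introduction

A good clustering of a graph has clusters that are hard to cut apart and cheap to cut out. Kannan, Vempala and Vetta [7] expressed these two demands as a bicriteria measure. We consider a variant of that measure and ask how to preserve it while the graph changes.

### 1.1 Previous Work on Graph Clustering

Flake, Tarjan and Tsioutsiouliklis [3] join an artificial sink to every vertex by an edge of weight $\alpha$, compute a minimum-cut tree [4], and remove the sink. The resulting clusters have internal expansion at least $\alpha$ and external expansion at most $\alpha$. Our only lemma is their argument applied to a subset of the vertices.

Minimum cuts between a vertex and a whole set of sinks are studied, as source communities, by Hamann, Hartmann and Wagner [6]. The boundary edges of a vertex set are treated in a similar way in the trimming step of Saranurak and Wang [10].

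### 1.2 Dynamic Graphs and Incremental Graph Clustering

Saha and Mitra [9] proposed to recluster only the one or two clusters touched by an update. Their main theorem asserts that this preserves the guarantee of [3] in worst-case time $O(k^3)$.

Görke, Hartmann and Wagner [5] reported that this algorithm is erroneous, and the credit for noticing the error is theirs. They gave a correct dynamic algorithm, which Doll, Hartmann and Wagner [2] extended to hierarchies. These algorithms keep every cluster a minimum cut of the whole augmented graph. This is more than the two criteria require, and it calls for an analysis of which minimum cuts survive an update. We maintain only the criteria and need no such analysis.

### 1.3 Contribution

Call an update *local* if the criteria can be restored without changing any cluster that it does not touch.

- We give an algorithm that maintains both criteria under insertions and deletions of edges and vertices, for arbitrary positive weights.
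- It handles every local update with at most one minimum-cut tree on at most $2k+1$ vertices. This covers every edge deletion. It also covers every update on which the procedure of [9], started from the same clustering, is correct.
- We show that an exception for non-local updates is unavoidable if cluster labels are stored explicitly.

The running time differs from the claim of [9] in three ways. Non-local updates recluster the whole graph. A vertex deletion pays for its edges. Finally, we state costs in terms of minimum-cut trees, because the cubic cost that [9] assigns to such a tree is, to our knowledge, not established for arbitrary weights (Section 2.1).

### 1.4 Organization

Section 2 proves the lemma. Section 3 gives the incremental algorithm and its analysis. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Clustering Using a Mincut Tree

### 2.1 Preliminaries

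Let $G=(V,E)$ be an undirected graph with positive edge weights, let $n=|V|$, and fix $\alpha>0$. For disjoint sets $A$ and $B$, let $c(A,B)$ be the total weight of the edges between them. Define

$$f(X)=c(X,V\setminus X)+\alpha|X|.$$

Our proof uses one outside result.

**Theorem (Gomory and Hu [4]).** *Every weighted undirected graph on $N$ vertices has a minimum-cut tree: a tree on the same vertices such that deleting any tree edge $uv$ leaves the two sides of a minimum $u$–$v$ cut of the graph. It can be found with $N-1$ maximum flow computations.*

Let $T(N)\ge N^2$ be a nondecreasing bound on the time needed to compute such a tree. Saha and Mitra take $T(N)=O(N^3)$. This is justified for integer weights bounded by a polynomial in $N$, where Abboud et al. [1, Theorem 1.1] give a deterministic algorithm running in time $N^{2+o(1)}$. For arbitrary weights, Karzanov's $O(N^3)$ maximum flow algorithm [8] gives $T(N)=O(N^4)$.

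### 2.2 Clustering Algorithm

The procedure in Figure 1 clusters any set $U\subseteq V$. For $U=V$ it is the algorithm of [3].

```
Recluster(U)
begin
    Form H from the induced subgraph G[U] and a new vertex t
    Join each v in U to t with weight α + c(v, V \ U)
    Compute a minimum-cut tree of H
    Return the components of the tree after deleting t
end
```

**Figure 1. Clustering a subset of the vertices**

In $H$, the cut that separates a set $X\subseteq U$ from the remaining vertices has weight

$$c(X,U\setminus X)+c(X,V\setminus U)+\alpha|X|=f(X).$$

### 2.3 Clustering Quality

A partition of $V$ is a *valid clustering* if each cluster $S$ satisfies the following two criteria.

- **(Q1)** $c(P,Q)\ge\alpha\min\{|P|,|Q|\}$ for every partition of $S$ into two sets $P,Q$.
- **(Q2)** $c(S,V\setminus S)\le\alpha|V\setminus S|$, or equivalently $f(S)\le\alpha n$.

These are the criteria of [3]. The displayed version of (Q1) in [9] misprints the minimum as $\min\{|S|,|\bar S|\}$, but the proofs there use the form above.

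**Lemma 1.** *Every set returned by* Recluster$(U)$ *satisfies* (Q1). *If $U$ is a union of sets that satisfy* (Q2), *then every returned set also satisfies* (Q2).

*Proof.* Let $S$ be a returned set, and let $r\in S$ be the tree neighbour of $t$. Then $S$ is a side of a minimum $r$–$t$ cut of $H$, so

$$f(S)\le f(X)\qquad\text{whenever } r\in X\subseteq U.$$

If $r$ lies in a set $X\subseteq U$ that satisfies (Q2), this gives $f(S)\le\alpha n$. For (Q1), let $P,Q$ partition $S$ with $r\in P$, and take $X=P$:

$$0\le f(P)-f(S)=c(P,Q)-c(Q,V\setminus S)-\alpha|Q|.$$

Hence $c(P,Q)\ge\alpha|Q|$. ∎

The set $V$ satisfies (Q2). Therefore Recluster$(V)$ always returns a valid clustering.

## 3 Incremental Clustering with a Mincut Tree

### 3.1 Intuition

Saha and Mitra contract the untouched clusters into a separate vertex and argue that it remains separate from the touched clusters. That need not happen. We merge the untouched clusters into the sink instead. The new clusters then lie inside the touched set by construction, and they always satisfy (Q1). Only (Q2) can fail, and it is easy to test.

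### 3.2 Algorithm

An update inserts or deletes an edge, inserts an isolated vertex, or deletes a vertex together with its edges. An edge with new endpoints, as allowed in [9], is handled by inserting those endpoints first.

**Definition 1.** An edge update *touches* the clusters of its endpoints. A vertex deletion touches the cluster of that vertex. A vertex insertion touches no existing cluster.

**Definition 2.** An update is *local* if the updated graph has a valid clustering that contains every untouched cluster.

Every procedure in [9] returns the untouched clusters unchanged. So whenever such a procedure returns a valid clustering, the update is local.

```
Update
begin
 1  Apply the change to G
 2  If it inserts a vertex, make that vertex a cluster and return
    If it inserts an edge inside a cluster,
       or deletes an edge between clusters, return
 3  Let U be the set of surviving vertices of the touched clusters
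    Replace the touched clusters by Recluster(U)
 4  If some cluster S has f(S) > αn,
       replace all clusters by Recluster(V)
end
```

**Figure 2. The incremental algorithm**

We store an adjacency matrix with room for every vertex that will appear, together with adjacency lists. Arithmetic, including rounding, has unit cost.

**Theorem 1.** *Started from any valid clustering, such as that of the empty graph, the algorithm holds a valid clustering after every update. Let $k$ be the size of the largest cluster before an update.*

1. *Inserting a vertex, inserting an edge inside a cluster, or deleting an edge between clusters takes $O(1)$ time.*
2. *Every other local update takes $O(T(2k+1))$ time, plus $O(d)$ if it deletes a vertex with $d$ edges. Every edge deletion is local.*
3. *A non-local update is recognized within the time in part 2, and is then completed in $O(T(n+1))$ time.*

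With the accounting $T(N)=O(N^3)$ of [9], the first bound in part 2 is $O(k^3)$.

### 3.3 Time Complexity

For each vertex we store its cluster and its weighted degree $\deg(v)$. For each cluster $S$ we store its members and $f(S)$. For each integer $j$ we store the number of clusters with $\lceil f(S)/\alpha\rceil=j$. In a valid clustering, only values $1\le j\le n$ occur. Touched clusters are removed from these counts during an update, and clusters are entered once they are known to satisfy (Q2).

Steps 1 and 2 take $O(1)$ time, or $O(d)$ for a vertex deletion. When we start from the empty graph, the $O(d)$ term can be charged to the insertions of the deleted edges.

In Step 3 we have $|U|\le 2k$ and

$$c(v,V\setminus U)=\deg(v)-c(v,U\setminus\{v\}).$$

So building $H$ and computing $f$ for the new clusters take $O(k^2)$ time, and the whole step takes $O(T(2k+1))$.

Step 4 tests the new clusters directly. An edge update changes neither $n$ nor the value of $f$ on an untouched cluster, so no further test is needed. After a vertex deletion that leaves $n$ vertices, every untouched cluster still has $f(S)\le\alpha(n+1)$. One of them therefore violates (Q2) exactly when the count for $j=n+1$ is positive. Reclustering $V$ and rebuilding the stored values take $O(T(n+1))$ time.

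It remains to prove that the output is valid, that Step 4 reclusters $V$ exactly on non-local updates, and that edge deletions are local.

### 3.4 Proof of Clustering Quality

Assume by induction that the clustering is valid before the update.

**Validity.** In the cases of Step 2, no weight inside a cluster decreases, no value $f(S)$ increases, and $n$ does not decrease. A new isolated vertex satisfies both criteria. So the clustering stays valid.

Otherwise, all clusters satisfy (Q1) after Step 3. The untouched clusters do because their induced subgraphs are unchanged, and the new clusters do by Lemma 1. Step 4 then either confirms (Q2) or returns Recluster$(V)$, which is valid.

**Locality.** If the test in Step 4 finds no violation, then the clustering from Step 3 shows that the update is local. Conversely, suppose that the update is local. Then the untouched clusters satisfy (Q2), and $U$ is a union of sets that satisfy (Q2). By Lemma 1, the test finds no violation.

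**Edge deletions.** Deleting an edge between clusters leaves the clustering valid, so that update is local. Deleting an edge inside a cluster $U$ changes neither $n$ nor the value of $f$ on any cluster. So $U$ and the untouched clusters still satisfy (Q2), and by Lemma 1 the test finds no violation.

This completes the proof of Theorem 1. ∎

## 4 Counterexamples to the Original Claim

This section is not needed for Theorem 1. It shows why the statement of [9] had to be changed.

**Proposition 2.** *For every even $n\ge4$ there are a value $\alpha$ and two weighted graphs on $n$ vertices with the following properties. In each graph, the only valid clustering consists of singletons. After one edge insertion, the valid clustering is again unique, and it consists of*

- *(a) the single cluster $V$, in the first graph;*
- *(b) one cluster of size three and singletons, in the second graph.*

*Proof.* Put $N=n-2$ and $\alpha=2N+1$. Take two hubs $a,b$ and $N$ leaves, and join each leaf to both hubs with weights less than $\alpha$, specified below. The update inserts the edge $ab$ with weight $\alpha n$.

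A cluster of size at least two that misses a hub contains a leaf with at most one neighbour in that cluster, so it violates (Q1). Hence only a cluster containing both hubs can be larger than a singleton. After the update, (Q2) forces the hubs into one cluster. A valid clustering always exists by Lemma 1, so it suffices to rule out the other candidates.

(a) Give every hub–leaf edge weight $N+1$. Each leaf outside a cluster $S\supseteq\{a,b\}$ contributes $2N+2>\alpha$ to its boundary, so (Q2) forces $S=V$. Before the update, split $V$ into two halves with one hub each. This cut has weight $N(N+1)<\alpha(N+2)/2$, so $V$ violates (Q1).

(b) Give the two edges at one leaf $z$ weight $2N$, and all other hub–leaf edges weight $N$. Every leaf other than $z$ has weighted degree $2N<\alpha$, so (Q1) makes it a singleton. The set $\{a,b\}$ violates (Q2), because its boundary has weight $2N^2+2N>\alpha N$. The only remaining candidate is $\{a,b,z\}$. Before the update it violates (Q1), because $c(\{a\},\{b,z\})=2N<\alpha$. ∎

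Both graphs can be built by insertions from the empty graph. The proposition has three consequences.

1. **The algorithm of [9] is incorrect.** In (a), if it has been correct so far, it holds the singletons. It then leaves the untouched leaves as singletons, which is invalid. The smallest instance has $\alpha=5$, a four-cycle with weights $3$, and a new diagonal of weight $20$. This instance also contradicts Lemma 4 of [9].

2. **No algorithm with explicit cluster labels meets the claimed bound.** In (a), $k=1$ before the update, yet at least $n-1$ labels must change.

3. **Measuring $k$ after the update does not rescue the data structure of [9].** In (b), $k\le3$ both before and after. Consider a deterministic update procedure that learns about the graph only from matrix entries and from each vertex's total edge weight inside and outside its cluster. The totals at the hubs do not depend on which leaf is $z$. Any entry concerning a leaf reveals only whether that leaf is $z$. So the procedure must inspect $N-1$ leaves in the worst case.

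Vertex deletions can also be non-local. Take three singleton clusters and one edge of weight $2\alpha$. This clustering is valid, but it violates (Q2) once the isolated vertex is deleted.

## 5 Conclusion

Merging the untouched clusters into the sink reduces the analysis of incremental cut clustering to Lemma 1. The resulting algorithm always keeps the guarantee of [3], and it stays within the touched clusters exactly when some valid clustering allows this.

One weaker reading of the claim in [9] is not settled here. Let $k$ bound the cluster sizes both before and after an update, and allow arbitrary auxiliary data structures. We neither prove nor refute that every update can then be handled in $O(k^3)$ time.
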